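\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\enp}{\hfill\rule{2.2mm}{2.6mm}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\Topt}{T^{\rm opt}}

\begin{document}

\title{The Locality Gap of Two-User Gaussian Broadcast Scheduling with an Energy Harvesting Transmitter Is 4/3}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study offline completion time minimization on a two-user AWGN broadcast channel with arbitrary energy and data arrivals. The DuOpt algorithm of Erkal, Ozcelik and Uysal-Biyikoglu optimizes two consecutive epochs at a time. We determine exactly how much such local optimization can lose. A schedule that spends all its energy and cannot be improved on any two consecutive epochs ends within $4/3$ times the minimum completion time. The constant is best possible for every pair of distinct channel gains, even if all the weaker user's data are present at the start, and even if windows of any fixed number of epochs are optimized. This contradicts the optimality theorem stated for DuOpt. More precisely, we obtain the exact worst case as a function of the stronger user's last arrival time. There is no loss when that time is zero. We also construct suboptimal schedules that can be improved only by changing every epoch at once. Finally, DuOpt with its flag held fixed meets the $4/3$ guarantee in the limit, from every feasible initial schedule.
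\end{abstract}

\begin{IEEEkeywords}
Packet scheduling, energy harvesting, AWGN broadcast channel, block coordinate descent, locality gap.
\end{IEEEkeywords}

\section{Introduction}

Offline packet scheduling rests on the fact that slower transmission costs less energy per bit~\cite{UPE02}. When energy is harvested over time, the natural objective is to finish as early as the harvests and the data arrivals allow. This problem was solved for a single link in~\cite{YaU}. For the AWGN broadcast channel (BC) with all data present at the start, it was solved in~\cite{YaOU} through a cut-off power structure, and in~\cite{Antepli} by adapting the FlowRight algorithm of~\cite{Eu04}. FlowRight divides time into epochs at the arrival instants and repeatedly optimizes two consecutive epochs.

Erkal, Ozcelik and Uysal-Biyikoglu~\cite{Erkal} let both energy and data arrive during a two-user broadcast, and extended FlowRight to an algorithm called DuOpt. Their Theorem~3 states that DuOpt is optimal under the \emph{weaker user full buffer condition} (WUFBC), which asks that all the weaker user's data be present at time zero. They leave optimality for general arrivals as a goal. The journal version~\cite{ErkalJ} reports that, on random instances, DuOpt is on average two orders of magnitude faster than sequential unconstrained minimization, a general method also used in~\cite{Ozcelik}.

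This paper asks how much optimization over neighboring epochs can guarantee. The worst ratio between a local and a global optimum is known as the \emph{locality gap}~\cite{Arya}. It is classical that block coordinate descent can stall when the blocks are coupled in a nonsmooth way (see, e.g.,~\cite{Tseng}), but this says nothing about the size of the loss. Here even boundedness is not obvious, because a small waste of energy can force a long wait for the next harvest. We know of no earlier bound on the gap for general arrivals.

Call a schedule \emph{stable} if it spends all its energy and no two consecutive epochs can be rearranged to save energy. Let $W_1$ be the time of the stronger user's last data arrival, and let $\Topt$ be the minimum completion time. For the two-user AWGN BC, our contributions are the following.
\begin{enumerate}
\item A stable schedule with completion time $T$ satisfies $\Topt\ge(1-\theta+\theta^2)T$, where $\theta=\min\{W_1/T,1/2\}$. Hence $T\le\frac43\Topt$, and stable schedules are optimal when the \emph{stronger} user has a full buffer.
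\item The bound is tight for every $\theta$ and every pair of distinct gains, even under WUFBC and with windows of any fixed number of epochs. Thus Theorem~3 of~\cite{Erkal} fails as stated. Moreover, for exact optimality in general it does not suffice to optimize over every proper subset of the epochs.
\item If DuOpt's flag, which selects between its two local routines, is held at its last admissible position, the limiting completion time is that of a stable schedule. The worst-case ratio of this variant is exactly $4/3$.
\end{enumerate}

The proofs use monotone Lagrange multipliers, as in directional water-filling~\cite{OzTu}. The multipliers of the two-epoch problems need not combine into a certificate for the whole problem. The main step is to repair them at a cost of at most a quarter of the completion time. Section~\ref{sec:sm} gives the model and Section~\ref{sec:structure} the structural lemmas. The three contributions are proved in Sections~\ref{sec:upper}, \ref{sec:lower} and~\ref{sec:duopt}.

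\section{System Model}
\label{sec:sm}

We use the model of~\cite{Erkal} with the AWGN BC capacity region. The gains are $s_1>s_2>0$ and the noise variance is $\sigma^2$, so user~1 is the stronger user. Measure power in units of $\sigma^2/s_1$, multiply rates in bits by $2\ln2$, and put $b=s_1/s_2-1>0$. The least power that supports the rate pair $r=(r_1,r_2)\ge0$ is then~\cite[Eq.~(4)]{Antepli}
\begin{equation}
g(r)=(e^{x}-1)+b(e^{y}-1),\qquad x=r_1+r_2,\quad y=r_2 .
\end{equation}
This function is strongly convex on $r\ge0$, with $\partial_1g=e^x$ and $\partial_2g=e^x+be^y$.

Energy and data arrive at instants $0=t_0<t_1<\cdots$, finitely many in any bounded interval. Epoch $i$ is $[t_{i-1},t_i)$. Let $E(t)$ be the energy, and $B_j(t)$ the data for user $j$, that arrive in $[0,t)$. The total amount of data is finite and positive. We set $W_1=0$ if user~1 has no data.

By convexity, rates may be taken constant within epochs. A \emph{schedule} $S$ with completion time $T\in(t_{n-1},t_n]$ assigns a rate pair $r^i=(r_{1i},r_{2i})$ to each epoch $i\le n$ and is silent after $T$. We cut its last epoch at $T$ and write $t_n=T$. The symbols $x_i$, $y_i$ and $P_i=g(r^i)$ refer to epoch $i$. An epoch is \emph{idle} if $r^i=0$ and \emph{busy} otherwise. Quantities indexed by epochs are also regarded as step functions of time. Put
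\[
U(t)=\int_0^t g(r),\qquad X_j(t)=\int_0^t r_j,\qquad Q_j(t)=B_j(t)-X_j(t).
\]
Thus $Q_j(t_i)$ is the backlog of user $j$ just before the arrivals at $t_i$.

\begin{problem}
\textbf{Completion Time Minimization with Energy and Data Arrivals:}
\begin{align*}
\text{Minimize: }&T\\
\text{subject to: }&U(t_i)\le E(t_i),\quad Q_j(t_i)\ge0,\quad X_j(T)=B_j(\infty),\qquad i\le n,\ j=1,2 .
\end{align*}
\end{problem}

A schedule that meets these constraints is \emph{feasible}. Its energy constraint is \emph{active} at $t_i$ if $U(t_i)=E(t_i)$.

\begin{definition}
A feasible schedule is \emph{stable} if $U(T)=E(T)$ and no feasible schedule with the same completion time, differing from it only in two consecutive epochs, consumes less energy.
\end{definition}

DuOpt has two local routines. \emph{Energy minimization} sends the data of an epoch pair with the least energy. \emph{Time minimization} finishes these data as early as the energy of the pair allows. Neither routine changes a stable schedule. Indeed, the energy minimizer is unique, and if the data could be finished early, then spreading them over the unused time would save energy. So DuOpt halts at every stable schedule, wherever its flag is placed.

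\section{Structure of a Stable Schedule}
\label{sec:structure}

A \emph{price} is a triple $p=(\nu_1,\nu_2,\lambda)$ with $\lambda>0$. Define
\[
L(p,r)=\nu_1r_1+\nu_2r_2-\lambda g(r),\qquad
\Phi(p)=\max_{r\ge0}L(p,r),\qquad
\Gamma(p,r)=\Phi(p)-L(p,r).
\]
Both $\Phi$ and $\Gamma$ are nonnegative, and both are convex and positively homogeneous in $p$. The maximizing rate pair is unique, and
\begin{equation}
\label{eq:kkt}
\Gamma(p,r)=0\iff \nu_j\le\lambda\,\partial_jg(r)\ \text{ for } j=1,2,\text{ with equality if }r_j>0 .
\end{equation}

The first lemma is weak duality, with a charge for raising a user's price while that user has a backlog.

\begin{lemma}
\label{lem:dual}
Let $S$ be feasible with $U(T)=E(T)$, and let $S'$ be feasible with rates $r'$ and completion time $T'\le T$. Give the epochs of $S$ prices $p_i=(\nu_{1i},\nu_{2i},\lambda_i)$ such that
\begin{itemize}
\item[(i)] $\lambda_{i+1}\le\lambda_i$, with equality unless the energy constraint of $S$ is active at $t_i$;
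\item[(ii)] $\nu_{j,i+1}\ge\nu_{ji}$ whenever $t_i<T'$.
\end{itemize}
Let $\Pi=\sum_{i<n}\sum_j(\nu_{j,i+1}-\nu_{ji})^+Q_j(t_i)$, where $Q_j$ refers to $S$. Then
\begin{align}
\int_0^T\big[L(p,r)-L(p,r')\big]\,dt&\le\Pi,\label{eq:dual1}\\
\int_{T'}^T\Phi(p)\,dt&\le\int_0^T\Gamma(p,r)\,dt+\Pi.\label{eq:dual2}
\end{align}
\end{lemma}

\pf Both schedules deliver all the data. Summation by parts turns the left side of~\eqref{eq:dual1} into
\[
\sum_{i<n}\sum_j(\nu_{j,i+1}-\nu_{ji})(X'_j-X_j)(t_i)
+\sum_{i<n}(\lambda_i-\lambda_{i+1})(U'-U)(t_i)+\lambda_n(U'-U)(T).
\]
The energy terms are nonpositive by (i) and $U(T)=E(T)$. Also $X'_j-X_j\le Q_j$, with equality from $T'$ on. Together with (ii), this gives~\eqref{eq:dual1}. Since $L(p,r')$ is at most $\Phi(p)$ before $T'$ and is zero afterwards, \eqref{eq:dual2} follows. \enp

\begin{corollary}
\label{cor:rigid}
Let $S$ be feasible with $U(T)=E(T)$. Suppose that prices satisfy (i), that each $\nu_j$ is nondecreasing and rises only where $Q_j=0$, and that $\Gamma(p_i,r^i)=0$ for all $i\ne i_0$. Then $S$ is the only feasible schedule that ends by $T$ and sends each user the same amount of data as $S$ in epoch $i_0$.
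\end{corollary}

\pf Let $S'$ be such a schedule. Every epoch contributes a nonnegative amount to the left side of~\eqref{eq:dual1}. For epoch $i_0$ this is Jensen's inequality. As $\Pi=0$, all contributions vanish, and strict convexity gives $r'=r$. \enp

The next lemma extracts prices from the two-epoch problems. Its first two parts are counterparts of Lemmas~2 and~4 of~\cite{Erkal}. Lemmas~\ref{lem:structure} and~\ref{lem:gap} are proved in the Appendix.

\begin{lemma}
\label{lem:structure}
Let $S$ be stable, and suppose that some energy arrives at time $0$. There are positive numbers $\lambda_i$ satisfying (i) for which $\mu_{ji}=\lambda_i\partial_jg(r^i)$ has the following properties, for $i<n$.
\begin{itemize}
\item[(a)] $P_{i+1}\ge P_i$ and $\mu_{1,i+1}\ge\mu_{1i}$.
\item[(b)] If $Q_1(t_i)>0$, then $r_{1i}>0$ and $\mu_{1,i+1}=\mu_{1i}$.
\item[(c)] If $y_i>0$ or epoch $i$ is idle, then $\mu_{2,i+1}\ge\mu_{2i}$.
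\item[(d)] If $Q_2(t_i)>0$ and $\mu_{2,i+1}>\mu_{2i}$, then epoch $i+1$ is busy, $y_{i+1}=0$, and data for user~1 arrive at $t_i$.
\item[(e)] If $y_i>0$ and $y_{i+1}=0$, then $Q_1(t_i)=0$.
\end{itemize}
\end{lemma}

We call $(\mu_{1i},\mu_{2i},\lambda_i)$ the \emph{natural price} of epoch $i$. It has $\Gamma=0$ by~\eqref{eq:kkt}. Natural prices can fail to certify optimality only around epochs that serve user~1 alone. There $\mu_2$ may rise despite a backlog, and it may also fall.

The last lemma supplies one price that suits all rate pairs below a given power. Put $H(z)=(1+z)\ln(1+z)-z$.

\begin{lemma}
\label{lem:gap}
Fix $P>0$, and for $0\le f\le1$ let
\[
G(f)=\max\big\{\Gamma\big((1+fP,\ 1+b+fP,\ 1),\,r\big):\ r\ge0,\ g(r)\le P\big\}.
\]
There is $f^*\in\{\frac13,\frac12\}$ such that $G(f^*)\le H(P)/3$, and $G(f)\le fH(P)$ for $f^*\le f\le1$.
\end{lemma}

\section{Completion Time of a Stable Schedule}
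\label{sec:upper}

\begin{theorem}
\label{thm:upper}
Let $S$ be a stable schedule with completion time $T$, and let $\theta=\min\{W_1/T,1/2\}$. Then
\[
T-\Topt\le\theta(1-\theta)\,T .
\]
\end{theorem}

\pf We may assume that energy arrives at time $0$. Otherwise, move the origin to the first harvest and let all earlier data arrive there. This preserves stability and $T-\Topt$, and increases neither $T$ nor $\theta$. Choose the time unit so that $T=1$.

Let $S'$ be feasible with completion time $T'<1$, and define $m$ by $t_{m-1}<T'\le t_m$. No data arrive at $t_i$ for $i\ge m$. We must show that $1-T'\le\theta(1-\theta)$. Below, $\lambda_i$ and $\mu_{ji}$ are those of Lemma~\ref{lem:structure}, and (a)--(e) refer to that lemma.

\emph{Step 1: Locating the last run that serves user~1 alone.}
Suppose first that every busy epoch $i\le m$ has $y_i>0$. The natural prices then satisfy (ii) by (a) and (c), and $\Pi=0$ by (b) and (d). Hence~\eqref{eq:dual2} gives $\int_{T'}^1\Phi\le0$. This is impossible, because the last epoch is busy and so has $\Phi>0$.

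Therefore there is a last busy epoch $q\le m$ with $y_q=0$. By (a), $y_i>0$ for $q<i\le m$. Let $k\le q$ be the smallest index such that $y_i=0$ for $k\le i\le q$ and $Q_1(t_i)>0$ for $k\le i<q$. Put $\tau=t_{k-1}$. By (b), epochs $k,\dots,q$ serve user~1 and share one value of $\mu_1$. Scale all natural prices so that this value is $1$. If $k>1$, then (e) and the minimality of $k$ give $Q_1(\tau)=0$, so data for user~1 arrive at $\tau$. In all cases,
\begin{equation}
\label{eq:tau}
\tau\le W_1,\qquad \tau<T'.
\end{equation}

Let $c_i=-\ln\lambda_i$, a nondecreasing sequence with step function $c(t)$. For $k\le i\le q$ we have $c_i=x_i$ and $\mu_{2i}=1+b\lambda_i$. Put $u=c_k$ and $P=P_k=e^u-1$, and define $v$ by
\[
1+be^{-v}=
\begin{cases}
\min\{\mu_{2q},\mu_{2,q+1}\},&q<m,\\
\mu_{2q},&q=m.
\end{cases}
\]
If $q<n$, then $\mu_{2,q+1}\ge1+b\lambda_{q+1}$ by (a). So $v$ is well defined, and
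\begin{equation}
\label{eq:order}
0<u\le c_q\le v\le c_m,\qquad\text{and}\qquad v\le c_{q+1}\ \text{ if }q<n .
\end{equation}

\emph{Step 2: Repairing the prices.}
Take $f^*$ from Lemma~\ref{lem:gap}, and set
\[
\ell=(1-\tau)e^{-u}+\tau e^{-v},\qquad
f=\max\Big\{f^*,\frac{(1-\tau)e^{-u}}{\ell}\Big\},\qquad
\alpha=\ell(1+fP).
\]
Since $f\le1$, we have $\alpha\le\ell e^u\le1$. Also $\alpha\ge\ell+(1-\tau)(1-e^{-u})$. Thus
\begin{equation}
\label{eq:alpha}
0\le1-\alpha\le\tau(1-e^{-v}).
\end{equation}
We apply Lemma~\ref{lem:dual} with
\[
p_i=
\begin{cases}
(\alpha,\ \alpha+be^{-v},\ \ell),& i<k,\\
(1,\ 1+be^{-v},\ (1-\tau)\lambda_i+\tau e^{-v}),& k\le i\le q,\\
(\mu_{1i},\ \mu_{2i},\ \lambda_i),& i>q.
\end{cases}
\]
By~\eqref{eq:order}, the third coordinate is nonincreasing and changes only where $\lambda_i$ does, so (i) holds. Condition (ii) follows from~\eqref{eq:alpha}, the definition of $v$, and (a) and (c). Every epoch $i\ge m$ has its natural price, also when $q=m$.

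\emph{Step 3: Bounding $\Pi$.}
By (b) and Step~1, $\nu_1$ rises only where $Q_1=0$. Let $i\ge q$ and $Q_2(t_i)>0$. Either $i<m$ and $y_{i+1}>0$, or no data arrive at $t_i$. So (d) gives $\mu_{2,i+1}\le\mu_{2i}$, and hence $\nu_{2,i+1}\le\nu_{2i}$. For $i=q$ this uses the definition of $v$. Only the jump at $\tau$ is therefore charged:
\[
\Pi\le(1-\alpha)Q_2(\tau).
\]

Let $t_l$ be the first epoch boundary at or after $\tau$ with $Q_2(t_l)=0$. Then $Q_2(\tau)\le\int_\tau^{t_l}y\,dt$. We have $y_i=0$ for $k\le i\le q$. For $q<i\le l$, the price $\nu_2$ has not risen since epoch $q$, so
\[
b\lambda_ie^{y_i}=\mu_{2i}-\mu_{1i}\le be^{-v},\qquad\text{that is,}\qquad y_i\le c_i-v .
\]
Now $c(t)\le c_m$ before $T'$ and $c(t)\ge c_m$ after $T'$. With~\eqref{eq:alpha} we obtain
\begin{equation}
\label{eq:Pi}
\Pi\le\tau(1-e^{-v})\Big[(1-\tau)(c_m-v)+\int_{T'}^1(c(t)-c_m)\,dt\Big].
\end{equation}

\emph{Step 4: Bounding $\Gamma$.}
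Let $\varphi(z)=z-1+e^{-z}$, which is convex and increasing for $z\ge0$. Put
\[
D=(1-e^{-u})(1-e^{u-v}),\qquad \kappa=\max\{\tfrac13,1-\tau\}.
\]
Direct expansion gives
\begin{equation}
\label{eq:identity}
e^{-u}H(P)=\varphi(u),\qquad \varphi(u)+D+\varphi(v-u)=\varphi(v).
\end{equation}

Let $i<k$. By (a), $by_i\le P_i\le P$. The price $p_i$ is obtained from $\ell\cdot(1+fP,1+b+fP,1)$ by lowering the second coordinate by $b(\ell-e^{-v})\ge0$. This does not increase $\Phi$, and it lowers $L(\cdot,r^i)$ by at most $(\ell-e^{-v})P=(1-\tau)D$. By Lemma~\ref{lem:gap}, $\ell G(f)$ is at most $\varphi(u)/3$ if $f=f^*$, and at most $(1-\tau)\varphi(u)$ otherwise. Hence
\[
\Gamma(p_i,r^i)\le\ell G(f)+(1-\tau)D\le\kappa\big(\varphi(u)+D\big).
\]

Let $k\le i\le q$. Then $p_i$ is the average, with weights $1-\tau$ and $\tau$, of $(1,1+be^{-v},\lambda_i)$ and $(1,1+be^{-v},e^{-v})$. At the first of these prices $\Gamma=0$, by~\eqref{eq:kkt} and~\eqref{eq:order}. At the second, the maximizer is $(v,0)$ and $\Gamma=\varphi(v-x_i)$. Convexity gives $\Gamma(p_i,r^i)\le\tau\varphi(v-u)$.

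The first group of epochs has total length $\tau$, the second has length at most $1-\tau$, and $\Gamma=0$ afterwards. By~\eqref{eq:identity},
\begin{equation}
\label{eq:Gamma}
\int_0^1\Gamma(p,r)\,dt\le\tau\kappa\,\varphi(v).
\end{equation}

\emph{Step 5: Combining the bounds.}
For $i\ge m$ we have $\mu_{1i}\ge1$ and $c_i\ge c_m\ge v$. Therefore
\[
\Phi(p_i)\ge L\big(p_i,(c_i,0)\big)\ge\varphi(c_i)\ge\varphi(c_m)+(1-e^{-v})(c_i-c_m).
\]
Insert this, \eqref{eq:Pi} and~\eqref{eq:Gamma} into~\eqref{eq:dual2}. The integral of $c(t)-c_m$ has a larger coefficient on the left than on the right, so it can be dropped. Since $\varphi'(v)=1-e^{-v}$, what remains is
\[
(1-T')\,\varphi(c_m)\le\tau\kappa\big[\varphi(v)+\varphi'(v)(c_m-v)\big]\le\tau\kappa\,\varphi(c_m).
\]
As $c_m>0$, we get $1-T'\le\tau\kappa$. If $\tau\le2/3$, then $\tau\kappa=\tau(1-\tau)\le\theta(1-\theta)$ by~\eqref{eq:tau}. If $\tau>2/3$, then~\eqref{eq:tau} gives $\theta=1/2$ and $1-T'\le\min\{\tau/3,1-\tau\}\le1/4$. \enp

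\begin{corollary}
Every stable schedule satisfies $T\le\frac43\Topt$ and $T\le\Topt+W_1$. If all the stronger user's data are present at time $0$, every stable schedule is optimal, whatever the arrivals of energy and of the weaker user's data.
\end{corollary}

\section{Limits of Local Optimization Under WUFBC}
\label{sec:lower}

Theorem~\ref{thm:upper} cannot be improved by assuming WUFBC or by optimizing longer windows. We say that two schedules \emph{differ in an epoch} if they send different amounts of data to some user in it.

\begin{theorem}
\label{thm:lower}
Let $b>0$, $0<\theta\le1/2$, $\varepsilon>0$, and let $w\ge2$ be an integer. There are an instance satisfying WUFBC, with two harvests and $W_1=\theta$, and a stable schedule $S$ with $T=1$, such that
\[
\Topt<1-\theta(1-\theta)+\varepsilon .
\]
No other feasible schedule ending by time $1$ differs from $S$ only within $w$ consecutive epochs, or only within two arbitrary epochs.
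\end{theorem}

\pf Let $K$ be large and $\eta=1/K<\theta$. There are $w+1$ epochs. The first is $[0,\theta-\eta)$, the last is $[\theta,1)$, and $w-1$ \emph{middle} epochs partition $[\theta-\eta,\theta)$. The schedule $S$ uses the rates
\[
(0,0),\qquad\big((1-\theta)K,\,0\big),\qquad\big((1-\theta)K,\,\theta K\big)
\]
in the first, middle and last epochs, respectively. The data that $S$ sends to user~1 in an epoch arrive at the start of that epoch. The $\theta(1-\theta)K$ units for user~2 arrive at time $0$. The harvest at time $0$ is $E_0=\eta(e^{(1-\theta)K}-1)$, the energy of the middle epochs. The harvest at time $\theta$ is the energy of the last epoch.

Take $\nu_1=1$ and $\nu_2=1+be^{-(1-\theta)K}$ throughout, with $\lambda=e^{-(1-\theta)K}$ before time $\theta$ and $\lambda=e^{-K}$ afterwards. By~\eqref{eq:kkt}, Corollary~\ref{cor:rigid} applies with $i_0=1$. So any other feasible schedule ending by time $1$ is busy in the first epoch, where only user~2 can be served. It then sends less to user~2 in the last epoch, and spends less than $E_0$ in the middle epochs. Thus it differs from $S$ in the first epoch, the last epoch and a middle epoch. This proves stability and the final assertion.

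For a faster schedule, serve user~2 in the first epoch with power $E_0$, which is affordable because the epoch is shorter than $1$. The rate $\rho=\ln(1+E_0/(1+b))$ satisfies
\[
(1-\theta)K-O(\ln K)\le\rho\le(1-\theta)K ,
\]
so enough data are available. Stay idle in the middle epochs. The data left for the two users total $(1-\theta)^2K+O(\ln K)$. From time $\theta$, send them at constant rates with sum $K-\ln(1+b)$. This needs power at most $e^K-1$, which is below the last power of $S$. It takes time $(1-\theta)^2+O(K^{-1}\ln K)$, which is below $1-\theta$ for large $K$. The schedule is therefore feasible, and its completion time tends to $\theta+(1-\theta)^2=1-\theta(1-\theta)$. \enp

Taking $\theta=1/2$ shows that the locality gap is exactly $4/3$. DuOpt may start from any feasible schedule, and it halts at once if started from $S$. This contradicts Theorem~3 of~\cite{Erkal}. Case (ii) of the proof given there assumes that, under WUFBC, power can rise without an active energy constraint only if both backlogs are zero. In $S$, power rises at $t_1$ while energy is stored and user~2 has a backlog.

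One might hope to restore optimality with larger blocks of nonconsecutive epochs. In general, no proper subset of the epochs is enough.

\begin{theorem}
\label{thm:all}
For every $b>0$ and every odd $n\ge3$, there are an instance satisfying WUFBC and a suboptimal stable schedule $S$ with $n$ epochs such that every other feasible schedule ending no later than $S$ differs from $S$ in all $n$ epochs.
\end{theorem}

\pf Write $n=2d+1$ and $\gamma=(1+b)^{1/d}$, and define $\rho>0$ by $e^\rho=b(1+b)/(\gamma-1)$. All epochs have unit length. Let
\[
r^i=(\lfloor i/2\rfloor\ln\gamma,\ 0)\quad(i<n),\qquad r^n=(\rho,1).
\]
The single unit of data for user~2 arrives at time $0$. For $h=1,\dots,d$, the data sent to user~1 in epochs $2h$ and $2h+1$ arrive at $t_{2h-1}$, and the energy of epochs $2h-1$ and $2h$ arrives at $t_{2h-2}$. The energy of epoch $n$ arrives at $t_{n-1}$. Thus $Q_1(t_i)=0$ for odd $i$, and the energy constraint is active for even $i$ and at the end.

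Consider the prices
\[
\nu_{1i}=\gamma^{\lfloor i/2\rfloor},\qquad \nu_{2i}=\gamma+b,\qquad
\lambda_i=1\ \ (i<n),\qquad\lambda_n=(1+b)e^{-\rho-1}<1 .
\]
We have $\lambda_n\partial_1g(r^n)=1+b=\gamma^d$ and $\lambda_n\partial_2g(r^n)=\gamma+b$. By~\eqref{eq:kkt}, $\Gamma=0$ in every epoch but the first. We show that Corollary~\ref{cor:rigid} applies for every $i_0$.

For $i_0=1$, use these prices. For $i_0=n$, replace $\nu_2$ by $1+b$. For $1<i_0<n$, multiply $\nu_1$ and $\lambda$ by $\gamma$ in all epochs before $i_0$. Since $\gamma+b\le\gamma(1+b)$, all these epochs now have $\Gamma=0$. In epoch $i_0$, multiply $\nu_1$ by $\gamma$ if $i_0$ is odd, and multiply $\lambda$ by $\gamma$ if $i_0$ is even. In either case, one rise of $\nu_1$ is removed, and $\lambda$ gains a drop by the factor $\gamma$ at an even boundary. The hypotheses of the corollary hold. Hence any other feasible schedule ending by time $n$ differs from $S$ in every epoch. In particular, $S$ is stable.

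To improve $S$, spend a small energy $\delta$ on user~2 in the first epoch. This delivers $\delta/(1+b)+O(\delta^2)$ units. For $h=1,\dots,d$ in turn, lower the rate in epoch $2h$ until epochs $2h-1$ and $2h$ together use their original energy, and send the withheld data in epoch $2h+1$. By induction, the withheld amount is $\delta\gamma^{-h}+O(\delta^2)$, and for $h<d$ it costs $\delta+O(\delta^2)$ in epoch $2h+1$. To first order, the last epoch gains $\delta/(1+b)$ units for user~1 and loses as many for user~2. Since $\partial_2g>\partial_1g$, it needs less energy, and can therefore be shortened. \enp

\section{The DuOpt Algorithm with a Fixed Flag}
\label{sec:duopt}

DuOpt uses energy minimization on the epoch pairs up to its flag and time minimization on the others. Algorithm~\ref{alg:fixed} holds the flag at the last position allowed in~\cite{Erkal}. Energy freed by a step stays in the battery until the final step of the sweep.

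\begin{algorithm}
\caption{DuOpt with a fixed flag}
\label{alg:fixed}
\begin{algorithmic}[1]
\STATE Start from any feasible schedule.
\LOOP
\STATE Let $n$ be the number of epochs of the current schedule.
\FOR{$i=1$ to $n-2$}
\STATE Replace epochs $i,i+1$ by the feasible allocation of their data with least energy.
\ENDFOR
\STATE Keeping epochs $1,\dots,n-2$, complete the schedule feasibly in minimum time.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:alg}
The completion times produced by Algorithm~\ref{alg:fixed} converge to the completion time $T^\infty$ of a stable schedule. For every $b>0$, the supremum of $T^\infty/\Topt$ over instances and feasible initial schedules is $4/3$, with or without WUFBC.
\end{theorem}

\pf Let $S^l$ be the schedule at the start of sweep $l$, with completion time $T^l$. These times are nonincreasing, so they have a limit $T^\infty\ge\Topt>0$, and the number of epochs is eventually a constant $n$. We consider only such late sweeps. Each $S^l$ spends all of $E(T^l)$, since otherwise its last epoch could have been shortened. Let $\Delta_l$ be the energy freed by the energy minimizations of sweep $l$.

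\emph{Case $T^\infty>t_{n-1}$.} Put $n'=n$. In this case, also count in $\Delta_l$ the energy that one further minimization, on the last pair, would free. Epoch lengths are bounded below, so all feasible rates are bounded. Hence there are constants $C,\delta_0>0$ such that shortening the last epoch by $\delta\le\delta_0$ costs at most $C\delta$. It follows that $T^l-T^{l+1}\ge\min\{\delta_0,\Delta_l/C\}$, and so $\Delta_l\to0$.

\emph{Case $T^\infty=t_{n-1}$.} Put $n'=n-1$. The last epoch has bounded energy and its length tends to zero, so its data tend to zero. In particular, no data arrive at $t_{n-1}$. Let $R_l\ge\Delta_l$ be the value of $E(t_{n-1})-U(t_{n-1})$ after the energy minimizations. If $R_l$ did not tend to zero, then in some late sweep the data of epoch $n$ could be moved into epoch $n-1$, and time minimization would reduce $n$. Hence $R_l\to0$ and $\Delta_l\to0$.

In both cases, pass to a subsequence on which the rates of $S^l$ in the first $n'$ epochs converge. The limit $S$ is feasible, ends at $T^\infty$, and spends $E(T^\infty)$. Each pair problem has a convex feasible set and a strongly convex objective, so each energy minimization moves the rates by $O(\sqrt{\Delta_l})$. The schedules between these minimizations therefore also converge to $S$.

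Suppose that a feasible change of epochs $i,i+1$ of $S$ frees energy $\Delta>0$, and let $z$ be the vector of data that it sends in epoch $i$. For fixed $\epsilon\in(0,1)$, sending $(1-\epsilon)z$ is feasible in the corresponding pair problem of every late sweep of the subsequence. Indeed, each of its positive coordinates, and its energy if $z\ne0$, is strictly below the limiting bound. For small $\epsilon$ this frees at least $\Delta/2$, which contradicts $\Delta_l\to0$. So $S$ is stable, and Theorem~\ref{thm:upper} gives $T^\infty\le\frac43\Topt$.

For the lower bound, take the instance of Theorem~\ref{thm:lower} with $w=2$ and $\theta=1/2$. Start from any feasible schedule that serves user~2 only in the last epoch. Energy minimization leaves the first epoch idle. By the proof of Theorem~\ref{thm:lower}, time minimization then returns the stable schedule constructed there, and the algorithm never leaves it. \enp

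For the moving flag of~\cite{Erkal}, Theorem~\ref{thm:lower} gives the same lower bound, and Theorem~\ref{thm:upper} applies whenever the output is stable. We do not claim that the moving flag always leads to a stable schedule.

\section{Numerical Example}

Let $s_1=2s_2$, and measure data and rates in multiples of $\ln2$, so that $g(r)=2^{r_1+r_2}+2^{r_2}-2$. Eight units of data arrive for user~2 at time $0$, and ten units for user~1 at time $1$. The harvests are $63.75$ at time $0$ and $65790$ at time $1.25$. The table lists the rates of two feasible schedules.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $[0,1)$ & $[1,1.25)$ & from $1.25$ & $T$\\
\hline
Stable schedule & $(0,0)$ & $(8,0)$ & $(8,8)$ & $2.25$\\
Faster schedule & $(0,5)$ & $(3,0)$ & $(37/3,\,4)$ & $2$\\
\hline
\end{tabular}
\end{center}
The first is stable by the argument of Theorem~\ref{thm:lower}. The second spends $62$, $1.75$ and less than $62000$ in its three epochs. So local optimization loses at least $12.5\%$ here, with signal-to-noise ratios of about $24$ and $48$~dB at the stronger receiver. Our examples approach the ratio $4/3$ only as the powers grow without bound.

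\section{Conclusion}

On the two-user AWGN BC with energy and data arrivals, optimization over consecutive epochs has locality gap exactly $4/3$. Neither a longer fixed window nor a full buffer for the weaker user reduces this constant, while a full buffer for the stronger user removes the loss entirely. A variant of DuOpt attains the guarantee in the limit.

Two questions remain. The first is whether the gap is still $4/3$ with more than two users. The second concerns blocks of $w\ge3$ arbitrary epochs: Theorem~\ref{thm:all} shows that they are never exact in general, but leaves open whether their gap tends to $1$ as $w$ grows.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:structure}}

An idle epoch cannot follow a busy one, because spreading the data evenly over both is feasible and saves energy. So the idle epochs come first. Since energy arrives at time $0$, the energy $A_i=E(t_i)-U(t_{i-1})$ available to each epoch is positive.

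Fix $i<n$, let $\xi_i=t_i-t_{i-1}$, and consider energy minimization on epochs $i,i+1$. Its variable is the vector $z$ of data sent in epoch $i$. It lies in a box $0\le z_j\le\bar z_j$, where $\bar z_j$ is the smaller of the pair's total for user $j$ and the amount available to epoch $i$. The only other constraint is $\xi_ig(z/\xi_i)\le A_i$, which $z=0$ satisfies strictly. By stability and Slater's condition, there is $\pi_i\ge0$ such that $z=\xi_ir^i$ minimizes, over the box, the pair's energy plus $\pi_i$ times the energy of epoch $i$. Moreover, $\pi_i=0$ unless the energy constraint is active at $t_i$.

Put $\lambda_1=1$ and $\lambda_{i+1}=\lambda_i/(1+\pi_i)$. The derivative of this objective in $z_j$ is $(\mu_{ji}-\mu_{j,i+1})/\lambda_{i+1}$. Hence
\begin{align}
r_{ji}>0&\ \Longrightarrow\ \mu_{j,i+1}\ge\mu_{ji},\label{eq:K1}\\
r_{j,i+1}>0\text{ and }Q_j(t_i)>0&\ \Longrightarrow\ \mu_{j,i+1}\le\mu_{ji}.\label{eq:K2}
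\end{align}

\emph{Part (c).} If $y_i>0$, use~\eqref{eq:K1}. If epoch $i$ is idle, then $\pi_i=0$, and $\partial_2g$ is smallest at $r=0$.

\emph{Part (a).} If $r_{1i}>0$, then $\mu_{1,i+1}\ge\mu_{1i}$ by~\eqref{eq:K1}. If $r_{1i}=0$, then (c) applies. Since $\partial_2g/\partial_1g=1+be^{-r_1}$,
\begin{equation}
\label{eq:strong}
\mu_{1,i+1}\ge\frac{\mu_{2,i+1}}{1+b}\ge\frac{\mu_{2i}}{1+b}=\mu_{1i},
\end{equation}
and the first inequality is strict if $r_{1,i+1}>0$. As $\mu_{1i}=\lambda_ie^{x_i}$ and $\lambda_i$ is nonincreasing, $x_i$ is nondecreasing. If $y_i=0$, then $P_{i+1}\ge e^{x_{i+1}}-1\ge P_i$. If $y_i>0$, use (c) and $\mu_{2i}=\lambda_i(P_i+1+b)$.

\emph{Part (b).} By~\eqref{eq:strong} and~\eqref{eq:K2}, $r_{1l}=0<r_{1,l+1}$ implies $Q_1(t_l)=0$. A backlog persists until the user is next served, and all data are eventually served. Hence user~1 has no backlog at the end of any epoch in which it is not served. So $Q_1(t_i)>0$ forces both $r_{1i}>0$ and $r_{1,i+1}>0$, and~\eqref{eq:K1}--\eqref{eq:K2} give the equality.

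\emph{Parts (d) and (e).} In (d), \eqref{eq:K2} gives $y_{i+1}=0$. In (e), part (c) gives $\mu_{2,i+1}\ge\mu_{2i}$. So in both cases
\[
\mu_{1,i+1}=\mu_{2,i+1}-b\lambda_{i+1}\ge\mu_{2i}-b\lambda_i\ge\mu_{1i}.
\]
The first inequality is strict in (d), and the second is strict in (e). Thus $Q_1(t_i)=0$ by (b). Also $x_{i+1}>x_i\ge0$, so user~1 is served in epoch $i+1$, and its data must arrive at $t_i$. \enp

\subsection{Proof of Lemma~\ref{lem:gap}}

Let $p=(1+fP,1+b+fP,1)$. By~\eqref{eq:kkt} the maximizer is $(\ln(1+fP),0)$, so $\Phi(p)=H(fP)$. The function $\chi(x)=1-x/(e^x-1)$, with $\chi(0)=0$, is increasing. For $g(r)\le P$, since $y\le x$,
\[
L(p,r)=fPx-(e^x-1)\chi(x)-b(e^y-1)\chi(y)\ge P\big(fx-\chi(x)\big).
\]
With $t=x/2>0$ we have $\chi(x)=1+t-t\coth t$. The inequality $\sinh t\le te^{t^2/6}$ gives
\[
t^2\coth^2t=t^2+\frac{t^2}{\sinh^2t}\ge t^2+e^{-t^2/3}\ge1+\frac{2t^2}{3}.
\]
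Hence $t\coth t\ge1$, and by the Cauchy--Schwarz inequality, $t\coth t\ge\sqrt{5/6}+t/3$. These yield $\chi(x)\le x/2$ and $\chi(x)\le x/3+0.09$. Consequently,
\[
G(f)\le H(fP)\quad(f\ge\tfrac12),\qquad G(\tfrac13)\le H(P/3)+0.09P .
\]

If $P\le3$, take $f^*=1/2$. The function $H(z)-3H(z/2)$ vanishes at $0$. Its derivative $\ln(1+z)-\frac32\ln(1+z/2)$ is nonnegative on $[0,3]$, because
\[
(1+z)^2-(1+z/2)^3=z(4+2z-z^2)/8\ge0
\]
there. So $G(\frac12)\le H(P)/3$.

If $P>3$, take $f^*=1/3$. For $h(z)=H(z)/z$ and $z\ge1$, we have $zh'(z)=1-\ln(1+z)/z\ge1-\ln2$. Therefore
\[
\frac{H(P)}3-H\Big(\frac P3\Big)=\frac P3\Big[h(P)-h\Big(\frac P3\Big)\Big]\ge\frac{(1-\ln2)\ln3}{3}\,P>0.11P,
\]
and $G(\frac13)\le H(P)/3$.

In both cases $G(f^*)\le f^*H(P)$ and $G(1)\le H(P)$. As a maximum of convex functions, $G$ is convex, so $G(f)\le fH(P)$ on $[f^*,1]$. \enp

\begin{thebibliography}{11}
\bibitem{UPE02} E. Uysal-Biyikoglu, B. Prabhakar and A. El Gamal, ``Energy-efficient packet transmission over a wireless link,'' \emph{IEEE/ACM Trans. Networking}, vol.~10, pp.~487--499, 2002.
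\bibitem{YaU} J. Yang and S. Ulukus, ``Optimal packet scheduling in an energy harvesting communication system,'' \emph{IEEE Trans. Communications}, vol.~60, no.~1, pp.~220--230, 2012.
\bibitem{YaOU} J. Yang, O. Ozel and S. Ulukus, ``Broadcasting with an energy harvesting rechargeable transmitter,'' arXiv:1010.2993, 2010.
\bibitem{Antepli} M. A. Antepli, E. Uysal-Biyikoglu and H. Erkal, ``Optimal packet scheduling on an energy harvesting broadcast link,'' \emph{IEEE J. Selected Areas in Communications}, vol.~29, no.~8, pp.~1721--1731, 2011; arXiv:1010.4876.
\bibitem{Eu04} E. Uysal-Biyikoglu and A. El Gamal, ``On adaptive transmission for energy efficiency in wireless data networks,'' \emph{IEEE Trans. Information Theory}, vol.~50, pp.~3081--3094, 2004.
\bibitem{Erkal} H. Erkal, F. M. Ozcelik and E. Uysal-Biyikoglu, ``Optimal offline broadcast scheduling with an energy harvesting transmitter,'' arXiv:1111.6502, 2011.
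\bibitem{ErkalJ} H. Erkal, F. M. Ozcelik and E. Uysal-Biyikoglu, ``Optimal offline broadcast scheduling with an energy harvesting transmitter,'' \emph{EURASIP J. Wireless Communications and Networking}, vol.~2013, article 197, 2013.
\bibitem{Ozcelik} F. M. Ozcelik, G. Uctu and E. Uysal-Biyikoglu, ``Minimization of transmission duration of data packets over an energy harvesting fading channel,'' arXiv:1202.0690, 2012.
\bibitem{Arya} V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala and V. Pandit, ``Local search heuristics for $k$-median and facility location problems,'' \emph{SIAM J. Computing}, vol.~33, no.~3, pp.~544--562, 2004.
\bibitem{Tseng} P. Tseng, ``Convergence of a block coordinate descent method for nondifferentiable minimization,'' \emph{J. Optimization Theory and Applications}, vol.~109, no.~3, pp.~475--494, 2001.
\bibitem{OzTu} O. Ozel, K. Tutuncuoglu, J. Yang, S. Ulukus and A. Yener, ``Transmission with energy harvesting nodes in fading wireless channels: Optimal policies,'' \emph{IEEE J. Selected Areas in Communications}, vol.~29, no.~8, pp.~1732--1743, 2011.
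\end{thebibliography}

\end{document}
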